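# EXACT CODERIVATIVE CONDITIONS FOR METRIC SUBREGULARITY OF LINEAR GENERALIZED EQUATIONS IN NONREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng characterized metric subregularity of a closed convex multifunction into a reflexive space $Y$ by a lower bound for its coderivative on the exact duality mapping of $Y$. We determine how far reflexivity can be relaxed when the graph is a closed linear subspace. For any infinite-dimensional Banach domain, the characterization holds under every equivalent norm of $Y$ if and only if $Y$ is reflexive. It holds under some equivalent norm if and only if $Y$ is quasi-reflexive. The main construction works in every non-quasi-reflexive Banach space, with its given norm, and produces an injective closed linear operator that satisfies the coderivative bound but has nonclosed range. The positive result uses the Borsuk–Ulam theorem, allows finitely many additional linear inequalities, and applies to James' space.

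**Key words.** metric subregularity, coderivative, duality mapping, closed range, quasi-reflexive space

**AMS subject classifications.** 49J53, 90C31, 46B10

## 1. Introduction.

Let $X$ and $Y$ be real Banach spaces, let $F:X\rightrightarrows Y$ have closed graph, and let $b\in Y$. The generalized equation
$$b\in F(x)\tag{GE}$$
is called metrically subregular at a solution $a$ if, for some $\tau>0$,
$$d(x,F^{-1}(b))\le\tau\, d(b,F(x))\quad\text{for all }x\text{ near }a.\tag{1.1}$$

Ioffe [8] derived estimates of this kind from lower bounds on subgradients outside the solution set, and Zheng and Ng [18] extended his approach to multifunctions. For $y\neq0$, let $J(y)$ be the set of unit functionals $y^*$ with $\langle y^*,y\rangle=\|y\|$. Let $J_\varepsilon(y)$ be the set of unit functionals at distance less than $\varepsilon$ from $J(y)$. By [18, Theorem 3.2], (1.1) holds if the Clarke coderivative satisfies
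$$d\big(0,D^*F(x,y)(J_\varepsilon(y-b))\big)\ge\kappa\quad\forall x\in B(a,\delta)\setminus F^{-1}(b),\ \forall y\in F(x)\tag{1.2}$$
for some $\varepsilon,\kappa,\delta>0$. Later criteria, such as those in [11, 12], also enlarge the duality mapping (see [17] for a survey). Zheng and Ng raised the issue of when the enlargement can be removed, that is, when it is enough to have $\kappa,\delta>0$ with
$$d\big(0,D^*F(x,y)(J(y-b))\big)\ge\kappa\quad\forall x\in B(a,\delta)\setminus F^{-1}(b),\ \forall y\in F(x).\tag{1.3}$$
Besides results for locally compact graphs, they proved the following [18, Theorem 3.3 and Proposition 3.1].

**THEOREM ZN.** *Let $F$ be closed and convex. Metric subregularity of (GE) at $a$ implies (1.3). If $Y$ is reflexive, the converse holds.*

For the whole convex class, reflexivity is needed. If $Y$ is not reflexive, James' theorem [9] gives a unit functional $f$ that does not attain its norm. For $x\in\mathbb R$, put $F(x)=\{y\mid f(y)\ge x^2\}$. Then (1.1) fails at $(0,0)$, while the sets in (1.3) are empty because nearest points do not exist.

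This example relies on the nonlinear term $x^2$. We study the *linear* case, where the graph is a closed subspace. Here (1.1) means that $F$ has closed range, so the question is whether closed range can be detected with norm-attaining functionals alone. The answer is governed by $\dim Y^{**}/Y$.

- If $\dim Y^{**}/Y<\infty$, then (1.3) implies (1.1) after one suitable renorming of $Y$. This remains true when finitely many linear inequalities are added (Theorem 3.1).
- If $\dim Y^{**}/Y=\infty$, the implication fails for every equivalent norm of $Y$ and every infinite-dimensional $X$. The counterexample is single-valued on its domain, so nearest points exist trivially (Theorem 3.2).
- If $Y$ is nonreflexive and $X$ is infinite-dimensional, the implication fails for some equivalent norm of $Y$ (Theorem 3.3).

To our knowledge, neither the extension of Theorem ZN to nonreflexive spaces for this class nor the limit of that extension was known.

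The second statement is the main construction. Finitely many scalar equations always give a closed range, so infinitely many are needed. The multipliers then form a weak* closed set, which contains infinite combinations of the equations with no prescribed rate of decay. A linear span of non-norm-attaining functionals, as studied in [1], therefore does not by itself give an example. We use triangular systems in the manner of James [10] and Davis and Johnson [5], together with rapidly decreasing weights and stabilization along subsequences, as in proofs of James' theorem [9, 14]. The additional idea is to interleave infinitely many such systems, advancing only one at each step. This forces approximate monotonicity in each system separately.

## 2. Preliminaries.

We write $B_Y$ and $\Sigma_Y$ for the closed unit ball and the unit sphere of $Y$, and $B(a,\delta)$ for an open ball. The distance to the empty set is $+\infty$.

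All graphs below are convex, so the usual coderivatives coincide: $x^*\in D^*F(x,y)(y^*)$ means that
$$\langle x^*,u-x\rangle\le\langle y^*,v-y\rangle\quad\forall (u,v)\in\operatorname{Gr}(F).$$
Taking $u=x$ shows that
$$D^*F(x,y)(J(y-b))\ne\emptyset\ \Longrightarrow\ \|y-b\|=d(b,F(x)).\tag{2.1}$$

We call $F$ *linear* if $\operatorname{Gr}(F)$ is a closed linear subspace of $X\times Y$. In that case
$$x^*\in D^*F(x,y)(y^*)\iff(x^*,-y^*)\in\operatorname{Gr}(F)^\perp .\tag{2.2}$$
For linear $F$ and $(a,b)=(0,0)$, homogeneity makes (1.1) a global estimate. By the open mapping theorem, it is equivalent to closedness of the range. We call $F$ *generalized polyhedral* if its graph is the intersection of a closed affine subspace with finitely many closed half-spaces.

We need Ioffe's extension of Hoffman's lemma ([8]; see also [2, Theorem 2.200]).

**LEMMA 2.1.** *Let $P:G\to Y$ be a bounded linear operator between Banach spaces with closed range. Let $\ell_1,\dots,\ell_m\in G^*$ and $\alpha_1,\dots,\alpha_m\ge0$, and put $\Omega=\{p\mid Pp=0,\ \ell_i(p)\le\alpha_i\ \forall i\}$. Then, for some $\tau>0$,*
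$$d(p,\Omega)\le\tau\Big(\|Pp\|+\sum_i[\ell_i(p)-\alpha_i]_+\Big)\quad\forall p\in G.$$

The space $Y$ is *quasi-reflexive of order $k$* if $\dim Y^{**}/Y=k<\infty$. We say that its norm has *property* $(W_k)$ if $Y$ is isometrically the dual of a Banach space $Z$ with $\dim Y^*/Z=k$, and the weak and weak* topologies agree on $\Sigma_Y$. For nets in such a space,
$$y_\alpha\xrightarrow{w^*}y\ \text{ and }\ \|y_\alpha\|\to\|y\|\quad\Longrightarrow\quad y_\alpha\to y\ \text{weakly}.\tag{2.3}$$
Every equivalent norm of a reflexive space has $(W_0)$.

**LEMMA 2.2.** *A quasi-reflexive space of order $k$ has an equivalent norm with property $(W_k)$.*

*Proof.* By Valdivia [16], a space with separable $Y^{**}/Y$ is a direct sum $R\oplus Y_1$, with $R$ reflexive and $Y_1$ separable. Here $Y_1$ has order $k$. By Civin and Yood [4], it is isomorphic to $Z_1^*$ for some $Z_1$ of order $k$. Since $Z_1^*$ is separable, it has an equivalent dual locally uniformly rotund norm [6, Theorem II.2.6]. On the sphere of this norm, the weak* and norm topologies agree.

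Give $Y$ the norm of $R\oplus_2Z_1^*=(R^*\oplus_2Z_1)^*$. If a net of unit vectors converges weak* to a unit vector, lower semicontinuity forces the norm of each component to converge to the norm of its limit. Both components therefore converge weakly. □

The next lemma is a variant of the constructions in [5, 10]. We use Helly's lemma: if $E$ is a Banach space, $\xi\in E^{**}$ and $\|\xi\|<r$, then $\xi$ agrees on any given finite subset of $E^*$ with an element of $E$ of norm less than $r$.

**LEMMA 2.3.** *If $Y$ is not quasi-reflexive, there are $C>0$, $w_{p,n}\in B_Y$ and $\varphi_{p,n}\in CB_{Y^*}$ $(p,n\in\mathbb N)$ such that*
$$\varphi_{p,m}(w_{q,n})=\begin{cases}1&\text{if }p=q\text{ and }n\ge m,\\0&\text{otherwise.}\end{cases}\tag{2.4}$$
*If $Y$ is only assumed nonreflexive, such a system exists with the single row $p=1$.*

*Proof.* Take a normalized basic sequence in $Y^{**}/Y$. Lifting it, rescaling, and extending its coordinate functionals, we obtain $\xi_p\in Y^{**}$ and $\zeta_p\in Y^{***}$ with
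$$\|\xi_p\|<\tfrac12,\qquad \|\zeta_p\|<C,\qquad \zeta_p|_Y=0,\qquad \zeta_p(\xi_q)=\delta_{pq}.$$
Enumerate $\mathbb N^2$ so that $(p,n)$ precedes $(p,n+1)$. At the step $(p,n)$, apply Helly's lemma as follows.

- If $n=1$, subtract from $\xi_p$ an element of $Y$ of norm less than $\frac12$, so that $\xi_p$ annihilates all functionals $\varphi$ chosen so far. This does not change the values $\zeta_q(\xi_p)$.
- Choose $\varphi_{p,n}\in CB_{Y^*}$ agreeing with $\zeta_p$ on all earlier vectors $w$, and on $\xi_q$ for every row $q$ visited so far, including $p$.
- Choose $w_{p,n}\in B_Y$ agreeing with $\xi_p$ on all functionals $\varphi$ chosen so far.

Then $\varphi_{p,m}(w_{q,n})$ is $0$ if the vector was chosen before the functional, and $\delta_{pq}$ otherwise. This is (2.4). A single row needs only one pair $\xi_1,\zeta_1$. □

## 3. Metric subregularity for linear generalized equations.

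We begin with a lemma that produces an exact multiplier when (1.1) is violated on a subspace of large enough dimension. Its proof runs the Borwein–Preiss iteration [3] with a parameter (cf. [7]). The use of antipodal maps in nearest point problems goes back to Krein, Krasnoselskii and Milman (see [13, Lemma 2.c.8]).

**LEMMA 3.1.** *Let the norm of $Y$ have property $(W_k)$. Let $H:X\rightrightarrows Y$ be linear, put $G=\operatorname{Gr}(H)$ and $S=H^{-1}(0)$, and let $G_0$ be a closed subspace of codimension at most $m$ in $G$. Suppose that $\kappa>0$ and that a subspace $L\subset X$ of dimension $k+m+1$ satisfies*
$$d(0,H(t))<\kappa\,d(t,S)\quad\forall t\in L\setminus\{0\}.\tag{3.1}$$
*Then there are $(\bar x,\bar y)\in G_0$ with $\bar x\notin S$, $y^*\in J(\bar y)$ and $x^*\in X^*$ such that $\|x^*\|<\kappa$ and $(x^*,-y^*)\in G^\perp$.*

*Proof.* Let $Z$ be the predual in $(W_k)$, and let $G'\subset X\times Y$ be the common kernel of the elements of $G^\perp\cap(X^*\times Z)$. This intersection has codimension at most $k$ in $G^\perp$. Hence $G\subset G'$ and $\dim G'/G_0\le k+m$. Moreover, $G'$ is closed in the norm $\times$ weak* topology.

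The function $d(0,H(\cdot))$ is a finite seminorm on $L$. By compactness of $\Sigma_L$, there are $\theta_0,\mu>0$ with $\theta_0+\mu<\kappa$ and
$$d(0,H(t))+\mu<\theta_0\,d(t,S)\quad\forall t\in\Sigma_L.\tag{3.2}$$
Put $\theta_n=2^{-n}\mu$ and $\varepsilon_n=4^{-n}\mu$ for $n\ge1$, and let $c_0(t)=t$.

We construct continuous odd maps $p_n=(c_n,z_n):\Sigma_L\to G'$ for $n\ge1$. Given $c_0,\dots,c_n$, set
$$\Phi_n(t;x,y)=\|y\|+\sum_{i=0}^n\theta_i\|x-c_i(t)\|,\qquad v_n(t)=\inf_{G'}\Phi_n(t;\cdot).$$
The function $\Phi_n$ is continuous in $t$ uniformly in $(x,y)$, so $v_n$ is continuous. A point of $G'$ with $\Phi_n(t;\cdot)<v_n(t)+\varepsilon_{n+1}$ therefore satisfies the same inequality for nearby $t$. By convexity, a partition of unity gives a continuous $p_{n+1}:\Sigma_L\to G'$ with
$$\Phi_n(t;p_{n+1}(t))<v_n(t)+\varepsilon_{n+1}.\tag{3.3}$$
Since $\Phi_n(-t;-x,-y)=\Phi_n(t;x,y)$, replacing $p_{n+1}$ by its odd part preserves (3.3).

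Evaluating $\Phi_{n+1}$ at $p_{n+1}(t)$ gives $v_{n+1}<v_n+\varepsilon_{n+1}$. Consequently,
$$v_n(t)+\theta_{n+1}\|c_{n+2}(t)-c_{n+1}(t)\|\le\Phi_{n+1}(t;p_{n+2}(t))<v_n(t)+2\varepsilon_{n+1}.$$
Thus $\|c_{n+2}(t)-c_{n+1}(t)\|\le2^{-n}$, and $c_n$ converges uniformly to a continuous map $c$. Since $v_0(t)\le d(0,H(t))$, we also have $\theta_0\|c_n(t)-t\|\le d(0,H(t))+\mu$. By (3.2), $c(t)\notin S$ for every $t$.

The Borsuk–Ulam theorem, applied to $p_n$ followed by the quotient map onto $G'/G_0$, gives $t_n\in\Sigma_L$ with $(x_n,y_n):=p_n(t_n)\in G_0$. Restrict $n$ to a subsequence along which $t_n\to\bar t$. Then $x_n\to\bar x:=c(\bar t)$. Put
$$\rho(x)=\sum_{i\ge0}\theta_i\|x-c_i(\bar t)\|.$$
The maps $c_i$ are uniformly bounded, so passing to the limit in (3.3) gives
$$\limsup_n\|y_n\|+\rho(\bar x)\le\|y\|+\rho(x)\quad\forall(x,y)\in G'.\tag{3.4}$$

In particular $\{y_n\}$ is bounded, and a subnet converges weak* to some $\bar y$ with $(\bar x,\bar y)\in G'$. Substituting this point in (3.4) gives $\limsup\|y_n\|\le\|\bar y\|$. By weak* lower semicontinuity, the norms converge to $\|\bar y\|$ along the subnet. By (2.3) the subnet converges weakly, and so $(\bar x,\bar y)\in G_0$. Since $\bar x\notin S$, we have $\bar y\ne0$.

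By (3.4), the point $(\bar x,\bar y)$ minimizes $\|y\|+\rho(x)$ on $G$. The convex function $\rho$ is $(\theta_0+\mu)$-Lipschitz, so the convex sum rule provides $x^*$ and $y^*$. □

**THEOREM 3.1.** *Let $X$ be a Banach space, and let the norm of $Y$ have property $(W_k)$.*

(i) *If $F$ is generalized polyhedral, then (GE) is metrically subregular at $a$ if and only if (1.3) holds for some $\kappa,\delta>0$.*

(ii) *If $F$ is linear and satisfies (1.3) at $(0,0)$ with constant $\kappa$, then every $(k+1)$-dimensional subspace of $X$ contains some $x\ne0$ with $\kappa\,d(x,F^{-1}(0))\le d(0,F(x))$.*

*Proof.* If (ii) fails, apply Lemma 3.1 with $H=F$ and $G_0=G$. After scaling $(\bar x,\bar y)$ so that $\|\bar x\|<\delta$, we contradict (1.3).

In (i), necessity is part of Theorem ZN. For sufficiency, translate $(a,b)$ to the origin and write
$$\operatorname{Gr}(F)=\{p\in G\mid\ell_i(p)\le\alpha_i,\ i=1,\dots,m\},$$
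where $G$ is a closed subspace and $\alpha_i\ge0$. Let $H$ have graph $G$, and put $S=H^{-1}(0)$. If the projection $G\to Y$ has closed range, Lemma 2.1 gives (1.1).

Otherwise there are $(x_n,y_n)\in G$ with $d(x_n,S)=1$ and $y_n\to0$. The classes of the $x_n$ in $X/S$ have no convergent subsequence, because a limit would have norm one and, by closedness of $G$, would be zero. A bounded set that lies arbitrarily close to finite-dimensional subspaces is totally bounded. Passing to a subsequence, we may therefore assume that each class is at distance at least some fixed $r>0$ from the span of its predecessors.

Put $s=k+m+1$. Estimating the coefficients successively, starting with the last, gives
$$\sum_{i=1}^s|t_i|\le(1+1/r)^s\,d\Big(\sum_{i=1}^st_ix_{n+i},S\Big)\quad\forall n.$$
Since $y_n\to0$, the space $L=\operatorname{span}\{x_{n+1},\dots,x_{n+s}\}$ satisfies (3.1) for large $n$.

Apply Lemma 3.1 with $G_0=G\cap\bigcap_i\ker\ell_i$. We have $G_0\subset\operatorname{Gr}(F)\subset G$ and $F^{-1}(0)\subset S$. Hence $\bar x\notin F^{-1}(0)$ and $x^*\in D^*F(\bar x,\bar y)(J(\bar y))$. After scaling, this contradicts (1.3). □

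*Example 3.1.* James' space, which is quasi-reflexive of order one (see [13, section 1.d]), can be realized as the space of real sequences with finite norm
$$\|y\|=\sup\Big(\sum_i\Big(\sum_{n\in A_i}y_n\Big)^2\Big)^{1/2},$$
where the supremum is over finite families of disjoint finite intervals $A_i$. The unit vectors form a monotone boundedly complete basis, so this is a dual norm. The basis projections satisfy $\|y\|^2\ge\|P_ny\|^2+\|y-P_ny\|^2$, so weak* convergence on the sphere implies norm convergence. Thus the norm has $(W_1)$, and Theorem 3.1 applies.

The $\ell_2$-sum $Y$ of $k$ copies of this space has $(W_k)$. Take a non-norm-attaining unit functional $f$ on James' space. For $x$ in Euclidean $\mathbb R^k$, put
$$F(x)=\{(y^1,\dots,y^k)\in Y\mid f(y^i)=x_i\ \forall i\}.$$
The distance $d(0,F(x))=\|x\|$ is not attained when $x\neq0$. By (2.1), (1.3) holds for every $\kappa$. So $k+1$ cannot be replaced by $k$ in Theorem 3.1(ii).

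We now turn to the main construction. Fix a partition of $\mathbb N$ into infinite sets $I_1,I_2,\dots$ with least elements $1=\beta_1<\beta_2<\cdots$. Write $c(i)=j$ when $i\in I_j$. On the span of a linearly independent sequence $\{y_n\}$, define
$$\pi_i\Big(\sum_nt_ny_n\Big)=t_i,\qquad s_{j,l}\Big(\sum_nt_ny_n\Big)=\sum_{n\in I_j,\ n>l}t_n\qquad(i,j,l\in\mathbb N).$$

The operator $\Pi_l$ in the next lemma keeps the first $l$ values of a functional. It replaces the later values by their limit on each class $I_j$ that has already begun, and by zero on the other classes.

**LEMMA 3.2.** *Let $Y$ be non-quasi-reflexive, and let $\delta_l\in(0,1)$ for $l\in\mathbb N$. There exist $K>0$, a linearly independent sequence $\{y_i\}\subset B_Y$ with closed span $Y_0$, and a sequence $\{\psi_m\}\subset B_{Y_0^*}$ separating the points of $Y_0$, with the following properties.*

(i) *All $\pi_i$ and $s_{j,l}$ extend to elements of $KB_{Y_0^*}$.*

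(ii) *Let $\mathcal C$ be the closed subspace of those $h\in Y_0^*$ for which $\lambda_j(h):=\lim_{i\in I_j}h(y_i)$ exists for every $j$. For $h\in\mathcal C$, put*
$$\Pi_lh=\sum_{i\le l}h(y_i)\pi_i+\sum_{\beta_j\le l}\lambda_j(h)s_{j,l}.$$
*Then $\|\Pi_lh\|\le(1+\delta_l)\|h\|$.*

(iii) *Each $\psi_m$ lies in $\mathcal C$, and $\|\Pi_l\psi_m-\psi_m\|\le\delta_l$ for $l\ge m$.*

*Proof.* Take the system of Lemma 2.3 and put $K=4C$. Choose $\psi_m\in B_{Y^*}$ separating the points of the closed span of all the $w_{p,n}$. Choose $\varepsilon_l>0$ with
$$3K\varepsilon_l\le\delta_l,\qquad \sum_{i>l}\varepsilon_i\le\varepsilon_l.$$

We construct integers $0=n_0<n_1<\cdots$ and finite sets $\mathcal H_l\subset B_{Y^*}$. At step $\beta_j$, the class $I_j$ receives two rows $p_j,q_j$, the vectors $z_{j,n}=\frac12(w_{p_j,n}-w_{q_j,n})$, and an infinite set $\Lambda_j\subset\mathbb N$. Later steps may replace $\Lambda_j$ by infinite subsets. We ensure that $\lim_{n\in\Lambda_j}h(z_{j,n})$ exists for each class already begun and each $h$ already placed in some $\mathcal H_l$.

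Step $l$ has three parts. Write $j=c(l)$ and $\mathcal H=\bigcup_{i<l}\mathcal H_i$.

(a) If $l=\beta_j$, choose distinct unused rows $p_j,q_j$ and an infinite set $\Lambda_j$ such that
$$\Big|\lim_{n\in\Lambda_j}h(z_{j,n})\Big|\le\varepsilon_l\quad\forall h\in\mathcal H .$$
To do so, diagonalize so that $h(w_{p,n})$ converges along $\Lambda_j$ for all $p$ and all $h\in\mathcal H$. The vectors of limits are bounded in $\mathbb R^{\mathcal H}$. Two of the infinitely many unused rows therefore have limits within $\varepsilon_l$ of each other.

(b) Choose $n_l\in\Lambda_j$ with $n_l>n_{l-1}$ such that $y_l:=z_{j,n_l}$ satisfies
$$\Big|h(y_l)-\lim_{n\in\Lambda_j}h(z_{j,n})\Big|\le\varepsilon_l\quad\forall h\in\mathcal H .$$

(c) Let $I_1,\dots,I_\nu$ be the classes already begun. Shrink $\Lambda_1,\dots,\Lambda_\nu$ so that $\psi_1,\dots,\psi_l$ have the required limits, and put these functionals into $\mathcal H_l$.

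Next, partition $[-1,1]^{l+\nu}$ into finitely many cells of $\ell_1$-diameter at most $\varepsilon_l$, and examine the cells in turn. For the current cell, ask whether there are $h\in B_{Y^*}$ and infinite sets $\Lambda_1'\subset\Lambda_1,\dots,\Lambda_\nu'\subset\Lambda_\nu$ such that the vector
$$\Big(h(y_1),\dots,h(y_l),\ \lim_{n\in\Lambda_1'}h(z_{1,n}),\dots,\lim_{n\in\Lambda_\nu'}h(z_{\nu,n})\Big)$$
exists and lies in that cell. If so, add one such $h$ to $\mathcal H_l$ and replace the sets $\Lambda$ by the sets $\Lambda'$. This completes step $l$.

By (2.4), the functionals
$$2\big(\varphi_{p_{c(i)},n_i}-\varphi_{p_{c(i)},n_i+1}\big)\qquad\text{and}\qquad2\varphi_{p_j,n_l+1}$$
take on $\{y_n\}$ the values prescribed for $\pi_i$ and $s_{j,l}$. This proves linear independence and (i). From now on we restrict all chosen functionals to $Y_0$. By construction, every member of every $\mathcal H_l$ lies in $\mathcal C$.

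Fix $l$, and let $h\in\mathcal C$ with $\|h\|\le1$. Consider the cell of step $l$ that contains
$$(h(y_1),\dots,h(y_l),\lambda_1(h),\dots,\lambda_\nu(h)).$$
For $j\le\nu$, the set $\{n_i\mid i\in I_j,\ i>l\}$ is contained in $\Lambda_j$ throughout part (c) of step $l$. A Hahn–Banach extension of $h$ was therefore a candidate when this cell was examined. Hence some $h'\in\mathcal H_l$ satisfies
$$\sum_{i\le l}|(h'-h)(y_i)|+\sum_{\beta_j\le l}|\lambda_j(h'-h)|\le\varepsilon_l.\tag{3.5}$$
Parts (a) and (b) of the later steps give
$$|\lambda_j(h')|\le\varepsilon_{\beta_j}\quad(\beta_j>l),\qquad |h'(y_i)-\lambda_{c(i)}(h')|\le\varepsilon_i\quad(i>l).$$
Evaluating both sides at each $y_n$ shows that
$$\begin{aligned}h'-\Pi_lh={}&\sum_{i\le l}(h'-h)(y_i)\,\pi_i+\sum_{\beta_j\le l}\lambda_j(h'-h)\,s_{j,l}\\&+\sum_{i>l}\big(h'(y_i)-\lambda_{c(i)}(h')\big)\pi_i+\sum_{\beta_j>l}\lambda_j(h')\,s_{j,l},\end{aligned}$$
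where the series converge absolutely. Thus $\|h'-\Pi_lh\|\le3K\varepsilon_l\le\delta_l$, which proves (ii). If $h=\psi_m$ with $m\le l$, we may take $h'=h$ in (3.5), and (iii) follows. □

**THEOREM 3.2.** *Let $X$ be an infinite-dimensional Banach space, and let $Y$ be a non-quasi-reflexive Banach space. There is an injective closed linear operator $A$ from a linear subspace of $X$ into $Y$ such that*
$$\|x^*\|>1\quad\text{whenever }x\in\operatorname{dom}A\setminus\{0\}\text{ and }x^*\in D^*A(x,Ax)(J(Ax)),\tag{3.6}$$
*but the equation $Ax=0$ is not metrically subregular at $0$.*

*Proof.* Set
$$r_1=\tfrac12,\qquad r_{l+1}=r_l^3,\qquad\delta_l=2^{-l-2}r_{l+1},\qquad\eta_m=2^{-m-2}\delta_m .$$
Note that $\sum_{i>l}r_i\le2r_{l+1}$. Apply Lemma 3.2 with these $\delta_l$.

*Construction of $A$.* Put $\gamma_{\beta_j}=s_{j,\beta_j}$, and put $\gamma_i=-\pi_i$ for $i\in I_j\setminus\{\beta_j\}$. For $l\ge\beta_j$ we have $\sum_{i\in I_j,\,i\le l}\gamma_i=s_{j,l}$. These partial sums are uniformly bounded and eventually vanish at each $y_n$. Therefore
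$$\sum_{i\in I_j}\gamma_i(y)=0\quad\forall y\in Y_0,\ \forall j.\tag{3.7}$$
Define $f_j=\sum_{i\in I_j}r_i\gamma_i\in Y_0^*$. Then
$$f_j(y_i)=r_{\beta_j}-r_i\quad(i\in I_j),\qquad f_j(y_i)=0\quad(i\notin I_j).\tag{3.8}$$

Take a normalized basic sequence $\{e_n\}$ in $X$, with closed span $X_0$ and coordinate functionals $e_n^*$ of norm at most $M$. Let $G$ consist of all $(x,y)\in X_0\times Y_0$ such that
$$r_{\beta_j}^2\,e_{2j}^*(x)=f_j(y)\quad\forall j,\qquad e_{2m-1}^*(x)=\eta_m\psi_m(y)\quad\forall m.\tag{3.9}$$
This is a closed subspace. In (3.9), $y$ determines $x$. Also $x$ determines $y$, because the $\psi_m$ separate points. Thus $G$ is the graph of an injective closed operator $A$.

For $i\in I_j$, we have $y_i=Ax_i$ with
$$x_i=r_{\beta_j}^{-2}(r_{\beta_j}-r_i)\,e_{2j}+\sum_m\eta_m\psi_m(y_i)\,e_{2m-1}.$$
If $i>\beta_j$, then $\|x_i\|\ge1/(2Mr_{\beta_j})$, whereas $\|y_i\|\le1$. Hence $A^{-1}$ is unbounded, and metric subregularity fails.

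*Form of a multiplier.* Suppose that (3.6) fails. By homogeneity and (2.2), there are $(x,y)\in G$ and $(x^*,-y^*)\in G^\perp$ with
$$\|y\|=\|y^*\|=\langle y^*,y\rangle=1,\qquad\|x^*\|\le1 .$$
Put
$$u_j=r_{\beta_j}^{-2}\langle x^*,e_{2j}\rangle,\qquad\psi=\sum_m\eta_m\langle x^*,e_{2m-1}\rangle\psi_m,\qquad h=y^*|_{Y_0}-\psi .$$
Then $\psi\in\mathcal C$ and $\|\psi\|\le\frac14$, so $\|h\|\le2$ and $h(y)\ge\frac12$.

For $(x',y')\in G$, expand $x'$ in the basis in the identity $\langle y^*,y'\rangle=\langle x^*,x'\rangle$. The odd terms converge absolutely to $\psi(y')$, so
$$h(y')=\sum_ju_jf_j(y').\tag{3.10}$$
In particular $h(y_i)=u_j(r_{\beta_j}-r_i)$ for $i\in I_j$. It follows that $h\in\mathcal C$ and $\lambda_j(h)=u_jr_{\beta_j}$. Consequently,
$$|u_j|\le\frac2{r_{\beta_j}},\qquad\Pi_lh=\sum_{i\le l}r_iu_{c(i)}\gamma_i,\tag{3.11}$$
where the second identity is checked at each $y_n$. Define
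$$d_i=u_{c(i)}\gamma_i(y),\qquad\tau_l=h(y)-\sum_{i\le l}r_id_i\quad(l\ge0).$$
Thus $\tau_0\ge\frac12$ and $d_i=(\tau_{i-1}-\tau_i)/r_i$.

*Two estimates for $\tau_l$.* Let $l\ge1$. Lemma 3.2(ii) and (iii) give
$$\|\psi-\Pi_l\psi\|\le\delta_l\sum_{m\le l}\eta_m+3\sum_{m>l}\eta_m\le\delta_l.$$
The functional $h+\psi=y^*|_{Y_0}$ lies in $\mathcal C$, has norm one, and equals $1$ at $y$. By (3.11) and Lemma 3.2(ii),
$$\tau_l=1-\big(\Pi_l(h+\psi)\big)(y)-(\psi-\Pi_l\psi)(y)\ge-2\delta_l.\tag{3.12}$$

On the other hand, (3.10) gives
$$\tau_l=\sum_{\beta_j\le l}\ \sum_{i\in I_j,\ i>l}r_id_i+\sum_{\beta_j>l}u_jf_j(y).$$
In the first sum, $|d_i|\le2K/r_l$ by (3.11). In the second, $|u_jf_j(y)|\le2M\|x\|r_{\beta_j}$ by (3.9) and (3.11). With $R=4K+4M\|x\|$, we obtain
$$|\tau_l|\le\frac{4Kr_{l+1}}{r_l}+4M\|x\|r_{l+1}\le Rr_l^2.\tag{3.13}$$

*The contradiction.* Summation by parts, (3.12) and (3.13) yield
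$$\begin{aligned}\sum_{i\le l}d_i&=\frac{\tau_0}{r_1}+\sum_{i=1}^{l-1}\tau_i\Big(\frac1{r_{i+1}}-\frac1{r_i}\Big)-\frac{\tau_l}{r_l}\\&\ge1-\sum_{i\ge1}2^{-i-1}-Rr_l=\tfrac12-Rr_l.\end{aligned}\tag{3.14}$$
The same estimates bound each term from below:
$$d_i\ge-\frac{2\delta_{i-1}}{r_i}-Rr_i=-2^{-i}-Rr_i\quad(i\ge2).$$
By (3.7), $\sum_{i\in I_j}d_i=0$ for every $j$. Hence
$$\sum_{i\le l}d_i=-\sum_{\beta_j\le l}\ \sum_{i\in I_j,\ i>l}d_i\le\sum_{i>l}(2^{-i}+Rr_i).$$
The right-hand side tends to $0$ as $l\to\infty$, which contradicts (3.14). □

The same operator shows that the constant $\varepsilon$ in (1.2) cannot be replaced by a positive continuous function on the part of the graph lying outside the solution set.

**COROLLARY 3.1.** *For the operator $A$ of Theorem 3.2, there is a continuous function $\varepsilon:\operatorname{ran}A\setminus\{0\}\to(0,1]$, homogeneous of degree zero, such that*
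$$d\big(0,D^*A(x,y)(J_{\varepsilon(y)}(y))\big)\ge1\quad\text{whenever }y=Ax\ne0.$$

*Proof.* Let $T$ be the set of $y^*\in B_{Y^*}$ such that $(x^*,-y^*)\in G^\perp$ for some $x^*\in B_{X^*}$. This set is weak* compact and contains $0$. Put
$$\varepsilon(y)=1-\max_{y^*\in T}\langle y^*,y\rangle/\|y\|.$$
This function is continuous, and by (3.6) it is positive on $\operatorname{ran}A\setminus\{0\}$. Every $y^*\in J_{\varepsilon(y)}(y)$ satisfies $\langle y^*,y\rangle>(1-\varepsilon(y))\|y\|$, and so lies outside $T$. □

Next we show that Theorem 3.1 needs a restriction on the norm in every nonreflexive space. Renormings that control the image of the unit ball in a finite-dimensional quotient were used by Rmoutil [15]. Here the quotient must be infinite-dimensional.

**THEOREM 3.3.** *Every nonreflexive Banach space $Y$ has an equivalent norm with the following property. For each infinite-dimensional Banach space $X$, some linear $F:X\rightrightarrows Y$ satisfies (1.3) but not (1.1) at $(0,0)$.*

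*Proof.* Take a single row $\{w_n\},\{\varphi_n\}$ from Lemma 2.3. Let $Y_0$ and $E$ be the closed spans of $\{w_n\}$ and $\{w_{2n}\}$, and let $Q:Y_0\to V:=Y_0/E$ be the quotient map. Note that $\varphi_n\to0$ pointwise on $Y_0$. The functionals $\varphi_{2j-1}-\varphi_{2j}$ vanish on $E$ and are biorthogonal to $\{w_{2n-1}\}$. In particular $V$ is infinite-dimensional.

Since $V$ is separable, it has an equivalent locally uniformly rotund norm $|\cdot|$ and a separating sequence $\{v_j^*\}\subset V^*$. The Bartle–Graves theorem (see [6]), followed by taking the odd part, gives a bounded continuous odd map $\sigma$ from the $|\cdot|$-unit sphere into $Y_0$ with $Q\sigma(v)=v$.

For $|v|=1$, define
$$g_m(v)=\sum_j4^{-j}\tanh\big(m\,v_j^*(v)\big).$$
These functions are continuous and odd. They satisfy $|g_m(v)|\le\frac13$ and $\sum_m|g_m(v)-g_{m+1}(v)|\le\frac13$. Moreover,
$$\lim_mg_m(v)=\sum_j4^{-j}\operatorname{sign}v_j^*(v)\ne0,\tag{3.15}$$
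because the first nonzero term dominates the rest. The vectors
$$a_n(v)=\sigma(v)+\sum_{m=1}^{n-1}\big(g_m(v)-g_{m+1}(v)\big)w_{2m}+g_n(v)w_{2n}$$
are uniformly bounded and odd in $v$. They satisfy
$$Qa_n(v)=v,\qquad\varphi_{2m}(a_n(v))=\varphi_{2m}(\sigma(v))+g_m(v)\quad(m\le n).\tag{3.16}$$

Choose $r>0$ such that $|Qy|\le\frac12$ on $rB_{Y_0}$. Let $U$ be the union of $rB_{Y_0}$ and the set of all $(1-\frac1n)a_n(v)$. The closed convex hull $B$ of $U$ is the unit ball of an equivalent norm on $Y_0$, whose quotient norm is $|\cdot|$. Extend this norm to an equivalent norm on $Y$.

We claim that no $y\in B$ has $|Qy|=1$. Suppose that $y\in B$ and that $v=Qy$ has $|v|=1$. Take a unit functional $v^*$ with $v^*(v)=1$. Fix $m$ and $\varepsilon>0$, and put $t=\varphi_{2m}(\sigma(v))+g_m(v)$.

If $z\in U$ and $v^*(Qz)$ is close enough to $1$, then $z=(1-\frac1n)a_n(v')$ with $n$ large. By local uniform rotundity, $v'$ is close to $v$. For such $z$, (3.16) gives $|\varphi_{2m}(z)-t|\le\varepsilon$. Since $U$ is bounded, there is $R>0$ with
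$$|\varphi_{2m}(z)-t|\le\varepsilon+R\big(1-v^*(Qz)\big)\quad\forall z\in U.$$
This inequality passes to $B$. Taking $z=y$ and letting $\varepsilon\to0$, we get $\varphi_{2m}(y-\sigma(v))=g_m(v)$ for every $m$. The left side tends to zero, contrary to (3.15). This proves the claim. Thus no nonzero coset of $E$ in $Y_0$ has an element of least norm.

Given $X$, take a normalized basic sequence $\{e_n\}$, and extend its coordinate functionals to a bounded sequence $\{e_n^*\}\subset X^*$. Put
$$F(x)=\sum_n2^{-n}e_n^*(x)\,w_{2n-1}+E .$$
Then $F$ is linear, and $F^{-1}(0)=\bigcap_n\ker e_n^*$. By the claim and (2.1), the sets in (1.3) are empty, so (1.3) holds. But $d(e_n,F^{-1}(0))\ge1/\|e_n^*\|$ and $d(0,F(e_n))\to0$, so (1.1) fails. □

Combining these results gives the classification announced in the introduction.

**THEOREM 3.4.** *Let $X$ be an infinite-dimensional Banach space, and let $Y$ be a Banach space. Call an equivalent norm on $Y$ admissible if, with $J$ computed from that norm, (1.3) implies (1.1) for every linear $F:X\rightrightarrows Y$ and every $(a,b)\in\operatorname{Gr}(F)$.*

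(i) *Every equivalent norm on $Y$ is admissible if and only if $Y$ is reflexive.*

(ii) *Some equivalent norm on $Y$ is admissible if and only if $Y$ is quasi-reflexive.*

*Both statements remain true with "generalized polyhedral" in place of "linear".*

*Proof.* Statement (i) follows from Theorem 3.1 with $k=0$ and from Theorem 3.3. If $Y$ is quasi-reflexive, Lemma 2.2 and Theorem 3.1 provide an admissible norm. If it is not, Theorem 3.2 applies to each equivalent norm. The positive results cover generalized polyhedral multifunctions and the counterexamples are linear, which gives the last assertion. □

*Remark.* On a nonreflexive quasi-reflexive space, property $(W_k)$ is sufficient for admissibility. We do not claim that it is necessary, and we have no description of all admissible norms on such a space.
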